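# Convergence of the Quasi-Newton Method for Set Optimization to a Stationary Point Is Undecidable on Two-Site Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems for the steepest descent and quasi-Newton methods in set optimization assume that the limit of the iterates is a regular point. We ask whether this assumption can be replaced by a checkable condition, and how often it holds. We consider the componentwise order and location problems, in which each scenario consists of the halved squared distances to given sites. With identity initial matrices and an Armijo parameter at most $1/2$, the steepest descent, Newton and BFGS methods coincide on these problems, and they solve a problem with one scenario in one step. We prove that with several scenarios of two sites each, they simulate every counter machine. Consequently, for one fixed problem in $\mathbb R^9$ with rational sites, it is undecidable whether the exact iteration from a given rational point leads to a stationary point. With a positive stopping tolerance, predicting the returned point is PSPACE-hard in $\mathbb R^{11}$. We also prove two positive results. If all objectives differ from one strongly convex function by affine functions, and share one uniformly positive definite and bounded sequence of Hessian approximations, then the limit from a given starting point is regular and stationary for almost every choice of the additive constants. If each scenario of a location problem moves all sites by the same vector, then the method with the parameters above always stops at a stationary point after finitely many steps.

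## 1. Introduction

A set optimization problem asks to minimize a set-valued map $F:\mathbb R^n\rightrightarrows\mathbb R^m$, whose values are compared by a set relation in the sense of Kuroiwa [7]. When
$$F(x)=\{f^1(x),\dots,f^p(x)\}$$
and the lower set less relation is used, the problem is the optimistic counterpart of a vector optimization problem with $p$ scenarios.

Bouza, Quintana and Tammer [2] introduced a steepest descent method for this class. At each iterate it selects the scenarios whose values are minimal and takes a vector descent step for them. Newton [3], conjugate gradient [4], trust-region [5] and proximal gradient [6] methods followed. Ghosh, Anshika, Yao and Zhao [1] proposed the BFGS version studied here.

The convergence theorems in [1, 2] assume that the accumulation point is *regular*. This is a hypothesis on the outcome of the run. Bouza et al. ask how restrictive it is [2, Remark 4.4], and they show that one of its two conditions holds on an open dense set. That says little about limit points, which the method itself selects. Ghosh et al. list the removal of the hypothesis as a problem and suggest a strong Wolfe line search [1, Section 7]. Remark 5.1 of [6] asserts that steepest descent needs no regularity.

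We study the hypothesis on location problems, a class that includes the test problem in [1, Example 6.7]. For identity initial matrices, an Armijo parameter at most $1/2$ and exact arithmetic, we prove the following.

1. The method simulates every counter machine on problems with two sites per scenario (Theorem 4.4). If the machine halts, the method stops at a regular weakly minimal solution. Otherwise it converges to a nonstationary point. In both cases this happens from an open set of starting points.
2. For one fixed problem in $\mathbb R^9$, no algorithm decides which outcome occurs (Theorem 5.1). Thus no checkable condition on the data and the starting point is necessary and sufficient for success. With a positive tolerance, predicting the output is PSPACE-hard in $\mathbb R^{11}$ (Theorem 5.2).
3. For a given starting point and almost every choice of additive constants in the objectives, the method stops at a regular stationary point (Theorem 5.3). The regularity statement extends to objectives with a common strongly convex part, provided the Hessian approximations are common to all objectives, bounded and uniformly positive definite.
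4. If each scenario moves all sites by one vector, as in [1, Example 6.7], the method always stops at a stationary point (Theorem 5.4).

The first result also shows that the assertion in [6] cannot hold for stationarity as defined in [1] or [2].

Related results are known for other iterations. Piecewise affine maps can simulate machines, and their stability is undecidable [12, 13]. Predicting the simplex method [14], the $k$-means method [15] or online gradient descent [16] is PSPACE-hard, and replicator dynamics in games is Turing complete [17]. We take from this literature the idea of simulating a machine by an iteration. The difficulty here is that the transition maps cannot be chosen freely. Every step is an orthogonal projection, it must strictly improve one fixed set-valued objective, and branching can come only from dominance between scenarios. We know of no earlier undecidability result for a descent method in vector or set optimization.

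Section 2 contains the definitions and the algorithm. Section 3 describes stationary points and steps in terms of polytopes. Section 4 constructs the simulation, and Section 5 contains the convergence analysis. Section 6 works through an example, and Section 7 concludes the paper.

## 2. Preliminaries and Definitions

We use the following notation.

- $[p]=\{1,\dots,p\}$, $\|\cdot\|$ is the Euclidean norm, and $\Pi_C$ is the projection onto a closed convex set $C$.
- The ordering cone is $\mathbb R^m_+$ and $e=(1,\dots,1)^\top$. The Gerstewitz function used in [1] is then the largest component of a vector.
- The components of $f^i$ are $f^i_1,\dots,f^i_m$, and the index $i$ is called a *scenario*.
- $A\prec^l B$ means $B\subseteq A+\operatorname{int}\mathbb R^m_+$.

The problem under study is
$$\preceq^l\text{-}\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\}.\tag{SOP}$$
A point $\bar x$ is *weakly minimal* if no $x$ satisfies $F(x)\prec^lF(\bar x)$. It is *locally weakly minimal* if no $x$ near $\bar x$ does.

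**Definition 2.1** (See [1, 2]). The *partition set* $P_x$ consists of the sets $a\subseteq[p]$ obtained by choosing, for each minimal element of $F(x)$, one scenario with that value.

(i) The point $x$ is *stationary* if there are no $a\in P_x$ and $u\in\mathbb R^n$ with $\nabla f^i_l(x)^\top u<0$ for all $i\in a$ and $l\in[m]$.

(ii) The point $x$ is *regular* if every weakly minimal element of $F(x)$ is minimal, and the number of minimal elements is constant near $x$.

Stationary points are called strongly stationary in [2], where a weaker notion is also defined. The two notions agree when $P_x$ has one element, as it does in our constructions. Stationarity is necessary for local weak minimality, and it is sufficient when all $f^i_l$ are convex [2, Theorem 3.5].

We say that $x$ *has no ties* if $f^i_l(x)\ne f^j_l(x)$ for all $l$ and all $i\ne j$. Such a point is regular, and the partition set has one and the same element throughout a neighbourhood of it.

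**Algorithm 1** (Quasi-Newton method [1]).

*Step 1.* Choose $x_0$, parameters $\beta,\nu\in(0,1)$, a tolerance $\varepsilon\ge0$, and symmetric positive definite matrices $B^{i,l}_0$. Set $k=0$.

*Step 2.* Find $(a^k,u_k)\in P_{x_k}\times\mathbb R^n$ that minimizes
$$\xi_k(a,u)=\max_{i\in a,\ l\in[m]}\left\{\nabla f^i_l(x_k)^\top u+\tfrac12u^\top B_k^{i,l}u\right\}.$$

*Step 3.* If $u_k=0$ or $\|u_k\|<\varepsilon$, return $x_k$.

*Step 4.* Let $t_k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that
$$f^i_l(x_k+tu_k)\le f^i_l(x_k)+\beta t\,\nabla f^i_l(x_k)^\top u_k\qquad(i\in a^k,\ l\in[m]).$$

*Step 5.* Set $x_{k+1}=x_k+t_ku_k$. Update each $B_k^{i,l}$ by the BFGS formula with the vectors $x_{k+1}-x_k$ and $\nabla f^i_l(x_{k+1})-\nabla f^i_l(x_k)$. Increase $k$ and go to Step 2.

Keeping $B_k^{i,l}=I$ gives the steepest descent method of [2]. Taking $B_k^{i,l}=\nabla^2f^i_l(x_k)$ gives a Newton method. Unless a tolerance is mentioned, we take $\varepsilon=0$. The *endpoint* of a run is its last iterate or its limit. By *standard parameters* we mean $B_0^{i,l}=I$ and $\beta\le1/2$, with $\nu$ arbitrary.

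**Assumption 2.2.** There is a twice continuously differentiable, strongly convex function $\varphi:\mathbb R^n\to\mathbb R$ such that
$$f^i_l(x)=\varphi(x)-(b^i_l)^\top x+c^i_l .$$

We call the vectors $b^i_l$ *sites* and the numbers $c^i_l$ *offsets*. A *location problem* has $\varphi=\frac12\|\cdot\|^2$. A *two-site problem* is a location problem of the form
$$f^i(x)=\left(\tfrac12\|x-b^i_1\|^2,\ \tfrac12\|x-b^i_2\|^2\right).$$

**Definition 2.3.** A *counter machine* has states $1,\dots,Q$ and $r\ge1$ counters with values $\kappa_1,\dots,\kappa_r\in\{0,1,2,\dots\}$. Each state is of one of three kinds.

- It is a halting state.
- It has one transition, which increases a specified counter by one.
- It has two transitions. One applies if a specified counter is zero. The other applies if that counter is positive, and decreases it by one.

Each transition names the next state. The machine starts in state $1$, which is not a halting state.

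**Proposition 2.4** (See [10, Chapters 11 and 14] and [11]).

(i) There is a machine with two counters for which it is undecidable whether given initial counter values lead to halting.

(ii) For each language in PSPACE, one can compute from a word, in polynomial time, a machine with three counters and a binary integer $T\ge1$ with the following property. Started with zero counters, the machine halts within $T$ steps if the word is in the language, and never halts otherwise.

Part (ii) is the usual simulation of a Turing machine. Two counters store the two halves of the tape as integers, and the third is used to multiply and divide by the base. For polynomial space, the counter values and the running time are at most exponential. Polynomially many extra states load the input, and rejection is replaced by an endless loop.

**Proposition 2.5** ([9, Theorem 3.2]). Let $B_k$ be generated from a symmetric positive definite matrix by BFGS updates with pairs $(s_k,y_k)$ such that $s_k^\top y_k>0$. Suppose that $\sum_k\|y_k-Hs_k\|/\|s_k\|<\infty$ for a symmetric positive definite $H$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-H)s_k\|=o(\|s_k\|)$.

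## 3. Optimality Conditions and Quasi-Newton Steps

Under Assumption 2.2, all objectives have the same gradient differences. Hence BFGS matrices that agree initially agree at every iteration, and we denote their common value by $B_k$. For nonempty $a\subseteq[p]$, put
$$C(a)=\operatorname{conv}\{b^i_l:\ i\in a,\ l\in[m]\}.$$
The next lemma is the familiar dual description of a multiobjective descent direction (compare [8]).

**Lemma 3.1.** Let Assumption 2.2 hold, let all matrices equal $B_k$, and let $a\in P_{x_k}$. A vector $u$ minimizes $\xi_k(a,\cdot)$ if and only if $b=\nabla\varphi(x_k)+B_ku$ satisfies
$$b\in C(a),\qquad (b'-b)^\top u\ge0\quad\text{for all }b'\in C(a).\tag{1}$$
In that case $\xi_k(a,u)=-\frac12u^\top B_ku$ and
$$\nabla f^i_l(x_k)^\top u\le-u^\top B_ku\qquad(i\in a,\ l\in[m]).\tag{2}$$
A point $x$ is stationary if and only if $\nabla\varphi(x)\in C(a)$ for all $a\in P_x$. In particular, $u_k=0$ if and only if $x_k$ is stationary.

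*Proof.* We have
$$\xi_k(a,u)=\nabla\varphi(x_k)^\top u+\tfrac12u^\top B_ku+\max_{b'\in C(a)}(-b'^\top u).$$
The subgradients of the last term are the vectors $-b$ for which $b$ minimizes $b'^\top u$ over $C(a)$. This gives (1). The optimal value and (2) follow by substitution.

By Gordan's theorem, the scenarios in $a$ have no common descent direction at $x$ exactly when $0\in\nabla\varphi(x)-C(a)$. At $x=x_k$, this is condition (1) with $u=0$. ∎

**Proposition 3.2.** For a location problem and standard parameters, every step of Algorithm 1 satisfies
$$B_k=I,\qquad t_k=1,\qquad x_{k+1}=\Pi_{C(a^k)}(x_k).$$
Thus the steepest descent, Newton and BFGS methods coincide.

*Proof.* Each gradient difference equals the step, so the BFGS update preserves $I$. Condition (1) then says that $x_k+u_k$ is the projection of $x_k$ onto $C(a^k)$. For $i\in a^k$, inequality (2) gives
$$f^i_l(x_k+u_k)-f^i_l(x_k)=\nabla f^i_l(x_k)^\top u_k+\tfrac12\|u_k\|^2\le\tfrac12\nabla f^i_l(x_k)^\top u_k .$$
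So the unit step is accepted. ∎

**Remark 1.** For $p=1$, the method stops after at most one step. For every $p$, condition (1) gives
$$\max_{i\in a^k,\ l\in[m]}\nabla f^i_l(x_{k+1})^\top u_k=0.$$
Hence the unit step also satisfies the strong Wolfe conditions of [4], for any curvature parameter and any decrease parameter at most $1/2$. A Wolfe search that tries the unit step first produces the same iterates.

## 4. The Quasi-Newton Method as a Counter Machine

The construction has two parts.

(i) We show that Algorithm 1 can execute a prescribed system of conditional projections.

(ii) We build such a system from a counter machine.

Standard parameters are used throughout this section.

### 4.1. Realization of conditional projections

**Definition 4.1.** A *switching system* in $\mathbb R^d$ consists of a vector $g\in\mathbb Q^d$, a rational number $\gamma\in(0,1/2]$, and finitely many *rules* $(W,L)$. In each rule, $W$ is a nonempty finite set of nonzero rational *test vectors*, and $L$ is a nonzero subspace given by a rational basis. There is at least one rule, and the *regions*
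$$\{y\in\mathbb R^d:\ w^\top y>0\text{ for all }w\in W\}$$
of different rules are disjoint.

Let $\|y\|<1$. We call $y$ *idle* if it lies in no region. We call $y$ *admissible* for the rule $(W,L)$ if it lies in the region of that rule and $\Delta=y-\Pi_Ly$ satisfies
$$g^\top\Delta\ge\gamma\|\Delta\|>0.\tag{3}$$

**Proposition 4.2.** From a switching system one can compute, in polynomial time, a two-site problem in $\mathbb R^{d+1}$ with rational sites that has the following properties. Put $z=(-g,2)$.

(i) If $y$ is admissible for $(W,L)$, one iteration maps $(y,0)$ to $(\Pi_Ly,0)$. If also $w^\top y\ne0$ for every test vector of the system, then one iteration maps every $(y',s)$ near $(y,0)$ to $(\Pi_Ly',0)$.

(ii) If $y$ is idle, one iteration maps $(y,0)$ to $z$.

(iii) The point $z$ is regular, stationary and weakly minimal. The origin is neither regular nor stationary.

*Proof.* **Reflections.** For a test vector $w$ and a rational $\delta_w>0$, define
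$$\hat w=\left(w,\ \tfrac12(\delta_w+w^\top g)\right),\qquad z_w=z-\frac{2\delta_w}{\|\hat w\|^2}\,\hat w .$$
Since $\hat w^\top z=\delta_w$, the point $z_w$ is the reflection of $z$ in the hyperplane $\hat w^\perp$. Hence $\|z_w\|=\|z\|\ge2$ and
$$\|z-z_w\|=2\delta_w/\|\hat w\|\le2\delta_w/\|w\|.$$
Choose the $\delta_w$ so that the numbers $\|z-z_w\|$ are distinct and at most $\gamma/2$. As a function of $\delta_w$, this distance takes each value at most twice, so polynomially many trials suffice.

**Scenarios.** For each rule $(W,L)$, choose a rational orthogonal basis of $L$ whose vectors have norm at least $d$. Let $V$ consist of these vectors and their negatives. Then $\operatorname{conv}V$ contains the unit ball of $L$. This remains true if the elements of $V$ are multiplied by arbitrary factors that are at least $1$.

Enumerate all pairs consisting of a rule $(W,L)$ and an element $v$ of its set $V$ by $h=1,\dots,N$. For the pair $h$, form a *group* consisting of one *driver* and one *guard* for each $w\in W$. Add one further scenario, the *anchor*. The sites are as follows.

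| Scenario | First site | Second site |
|---|---|---|
| driver of group $h$ | $(3h+1)z$ | $\chi\,(v,0)$ |
| guard $w$ of group $h$ | $(3h+1)z_w$ | $\chi z$ |
| anchor | $z$ | $\chi z$ |

Here $\chi$ is a positive integer chosen separately for each scenario. To choose it, list the groups in the order $N,N-1,\dots,1$, put the driver last within each group, and put the anchor at the end. Take each $\chi$ minimal such that the norm of the second site exceeds that of the preceding second site by more than $2\|z\|$. All data have polynomial length.

**Minimal scenarios.** Let $\|x\|\le\|z\|$. If $\|b'\|>\|b\|+2\|z\|$, then $\|x-b'\|>\|x-b\|$. Therefore the second objective increases strictly along the list. The first objective decreases strictly from each group to the next, and from the last group to the anchor.

It follows that all values $f^i(x)$ are distinct, so $P_x$ has one element $a$. Scenarios in different groups are incomparable, and the anchor is minimal.

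A driver has the largest second objective in its group. So it is minimal exactly when its first objective is smaller than that of every guard in the group. With $\rho=3h+1$,
$$\tfrac12\|x-\rho z_w\|^2-\tfrac12\|x-\rho z\|^2=\frac{2\rho\,\delta_w}{\|\hat w\|^2}\,\hat w^\top x.\tag{4}$$
Thus the drivers of a rule $(W,L)$ are minimal if and only if $\hat w^\top x>0$ for all $w\in W$. For $x=(y,0)$, this means that $y$ lies in the region of the rule.

Call a site *outer* if it is not the second site of a driver. Every outer site has the form $\rho z$ with $\rho\ge1$, or $\rho z_w$ with $\rho\ge4$.

**Proof of (i).** Put $x=(y,0)$ and $x^+=(\Pi_Ly,0)$. The minimal drivers are exactly those of the rule $(W,L)$. Their second sites lie in $L\times\{0\}$, and $x^+$ lies in the convex hull of these sites.

The vector $x-x^+=(\Delta,0)$ is orthogonal to $L\times\{0\}$. By (3),
$$(x-x^+)^\top z\le-\gamma\|\Delta\|<0,\qquad (x-x^+)^\top z_w\le-\tfrac{\gamma}{2}\|\Delta\|<0.\tag{5}$$
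Hence $(x-x^+)^\top(b-x^+)\le0$ for every site $b$ of a minimal scenario. So $x^+=\Pi_{C(a)}(x)$, and Proposition 3.2 applies.

If no test vanishes at $y$, the same drivers are minimal at all $(y',s)$ near $x$. The vector $(y'-\Pi_Ly',s)$ is again orthogonal to $L\times\{0\}$. Its inner products with $z$ and the $z_w$ remain negative by (5). The same argument therefore proves the second assertion.

**Proof of (ii).** No driver is minimal at $x=(y,0)$. So $C(a)$ is the convex hull of some outer sites, one of which is $z$. Since $\|x\|<1\le\|z\|/2$,
$$z^\top(z-x)\ge\tfrac12\|z\|^2,\qquad\|z-x\|\le\tfrac32\|z\|.$$
Also $\|z_w-z\|\le\|z\|/8$, which gives $z_w^\top(z-x)\ge\frac12z^\top(z-x)$. Consequently $(b-z)^\top(z-x)\ge0$ for every outer site $b$. This proves $\Pi_{C(a)}(x)=z$.

**Proof of (iii).** At $z$, the first objective of the anchor is zero. All objectives are nonnegative, so $z$ is weakly minimal and hence stationary. The identity
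$$\|z-\rho z_w\|^2=(\rho-1)^2\|z\|^2+\rho\|z-z_w\|^2$$
shows that the first objectives within each group are distinct at $z$. Thus $z$ has no ties and is regular.

The point $y=0$ is idle. By (ii), the method moves from the origin to $z$, so the origin is not stationary. By (4), each driver is weakly minimal but not minimal there, so the origin is not regular. ∎

### 4.2. Simulation of a counter machine

Orthogonal projections onto subspaces cannot increase lengths. We therefore store a counter as a ratio of two coordinates, both of which shrink at every step.

Fix a machine with $r$ counters, and number its transitions $\tau=1,2,\dots$. Let $M\ge2$ bound the number of states and the number of transitions. Fix a rational $\eta\in(0,1/(2M)]$.

Put $d=2r+4$, and write $\mathbb R^d$ as a product of planes indexed by $j\in\{*,0,1,\dots,r\}$, with coordinates $(\alpha_j,\omega_j)$. The plane $*$ stores the state, the plane $0$ is a reference, and the other planes store the counters. Let $g$ equal $(1,0)$ in every plane, and let $\gamma=\eta/2$. For a vector of slopes $\sigma=(\sigma_j)$, put
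$$L(\sigma)=\{y:\ \omega_j=\sigma_j\alpha_j\text{ for all }j\}.$$

**Lemma 4.3.** Suppose that $\eta\le|\sigma_j|,|\sigma'_j|\le M\eta$ and $\sigma_j\sigma'_j<0$ for all $j$. Let $y\in L(\sigma)$ have all $\alpha_j>0$. Projection onto $L(\sigma')$ multiplies $\alpha_j$ by
$$\frac{1+\sigma_j\sigma_j'}{1+\sigma_j'^2}\in\left[1-2M^2\eta^2,\ 1-\eta^2\right].\tag{6}$$
The displacement $\Delta=y-\Pi_{L(\sigma')}y$ satisfies (3) and $\|\Delta\|\ge\eta\,\alpha_*$.

*Proof.* The projection acts separately in each plane. The factor in (6) is the formula for projection onto a line, and its bounds follow from the bounds on the slopes. The displacement in the plane $j$ is
$$\Delta_j=\alpha_j\,\frac{\sigma'_j-\sigma_j}{1+\sigma_j'^2}\,(\sigma'_j,-1).$$
Its first coordinate is positive and equals $|\sigma_j'|(1+\sigma_j'^2)^{-1/2}\|\Delta_j\|\ge\gamma\|\Delta_j\|$. Summing over $j$ gives (3). Finally, $|\sigma'_*-\sigma_*|\ge2\eta$ gives $\|\Delta_*\|\ge\eta\alpha_*$. ∎

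For a state $q$, let $\sigma^q=(q\eta,\eta,\dots,\eta)$, where the first entry belongs to the plane $*$. For a transition $\tau$, define
$$J_\tau=\begin{cases}\{j\}&\text{if }\tau\text{ increases counter }j,\\ \{0,\dots,r\}\setminus\{j\}&\text{if }\tau\text{ decreases counter }j,\\ \emptyset&\text{otherwise.}\end{cases}$$
Let $\sigma^{-\tau}$ have the slope $-\tau\eta$ in the plane $*$, the slope $-2\eta$ in the planes of $J_\tau$, and the slope $-\eta$ in the remaining planes. Put
$$\mu_s=\frac{(1-s\eta^2)^2}{(1+s^2\eta^2)(1+\eta^2)}\quad(s=1,2),\qquad\lambda=\frac{\mu_2}{\mu_1}\in(0,1),\qquad\theta=\frac{1+\lambda}{2}.$$
For each integer $h$, let
$$S_h=\left\{y:\ (h-\tfrac12)\eta\,\alpha_*<\omega_*<(h+\tfrac12)\eta\,\alpha_*\right\}.$$
These sectors are pairwise disjoint.

Each transition $\tau$, from a state $q$ to a state $q'$, contributes two rules.

- The first rule has the subspace $L(\sigma^{-\tau})$. Its region is $S_q$ if $\tau$ increases a counter. It is $S_q\cap\{\alpha_j>\theta\alpha_0\}$ if $\tau$ requires $\kappa_j=0$, and $S_q\cap\{\alpha_j<\theta\alpha_0\}$ if $\tau$ requires $\kappa_j>0$.
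- The second rule has the region $S_{-\tau}$ and the subspace $L(\sigma^{q'})$.

The regions are disjoint, so these rules form a switching system. We call the two-site problem given by Proposition 4.2 the *problem of the machine*. It has dimension $2r+5$ and is computable in polynomial time from the machine and $\eta$.

For initial counter values $\kappa$, let $x^\kappa=(y,0)$, where
$$y\in L(\sigma^1),\qquad\alpha_*=\alpha_0=\frac1{r+2},\qquad\alpha_j=\frac{\lambda^{\kappa_j}}{r+2}\quad(j\in[r]).$$
This point is rational, and $\|x^\kappa\|^2\le5/(4(r+2))<1$.

**Theorem 4.4** (Simulation). Apply Algorithm 1 with standard parameters to the problem of a counter machine. For each $\kappa$ there is a neighbourhood $U$ of $x^\kappa$ such that the run from every $x_0\in U$ is unique and has the following properties.

(i) If the machine halts after $T$ steps from $\kappa$, the method stops at $x_{2T+1}=z$, which is regular, stationary and weakly minimal.

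(ii) If the machine does not halt, the run is infinite and converges R-linearly to the origin, which is neither regular nor stationary.

Moreover, if $x_0=x^\kappa$, then
$$\|x_k\|<1,\qquad\|u_k\|\ge\frac{\eta}{r+2}\left(1-2M^2\eta^2\right)^k\tag{7}$$
for all $k<2T$ in case (i), and for all $k$ in case (ii).

*Proof.* Say that $y$ *encodes* the configuration $(q;\kappa_1,\dots,\kappa_r)$ if $\|y\|<1$, $y\in L(\sigma^q)$, all $\alpha_j$ are positive, and
$$\theta<\frac{\alpha_j}{\lambda^{\kappa_j}\alpha_0}<\frac\theta\lambda\qquad(j\in[r]).\tag{8}$$
The point $x^\kappa$ encodes the initial configuration, because $\lambda<\theta<1$.

Let $y$ encode a configuration with state $q$. By (8), $\alpha_j>\theta\alpha_0$ if $\kappa_j=0$, and $\alpha_j<\theta\alpha_0$ if $\kappa_j>0$. The slope in the plane $*$ is $q\eta$, so $y\in S_q$ and no test vanishes at $y$. If $q$ is a halting state, then $y$ is idle.

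Otherwise $y$ lies in the region of the first rule of the transition $\tau$ that the machine takes. By Lemma 4.3, it is admissible. Its projection lies in $L(\sigma^{-\tau})\cap S_{-\tau}$ and is admissible for the second rule, again by Lemma 4.3. By Proposition 4.2(i), two iterations of the method perform these two projections and end in $L(\sigma^{q'})\times\{0\}$.

By (6), the two projections multiply $\alpha_j$ by $\mu_2$ for $j\in J_\tau$, and by $\mu_1$ for the other $j\in\{0,\dots,r\}$. Hence $\alpha_j/\alpha_0$ is multiplied by $\lambda$ if counter $j$ increases, by $1/\lambda$ if it decreases, and by $1$ otherwise. The quotient in (8) is unchanged. Thus the new point encodes the next configuration.

By induction, $x_{2k}$ encodes the configuration after $k$ machine steps when $x_0=x^\kappa$. Assertion (i) follows from Proposition 4.2(ii) and (iii). If the machine does not halt, every $\alpha_j$ is multiplied by at most $1-\eta^2$ in each iteration, and the slopes are bounded. This proves (ii). The bounds (7) follow from Lemma 4.3.

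Now let $x_0$ be near $x^\kappa$. By the second assertion of Proposition 4.2(i), $x_1$ lies in $L(\sigma^{-\tau})\times\{0\}$, close to the first iterate from $x^\kappa$. Hence $x_2$ lies in $L(\sigma^{q'})\times\{0\}$, close to the second iterate from $x^\kappa$. The inequalities that define an encoding are strict, so $x_2$ encodes the same configuration, and the induction applies. The run is unique because the partition set has one element at every iterate. ∎

## 5. Convergence Analysis

We first derive the consequences of the simulation.

**Theorem 5.1** (Undecidability). There is a two-site problem in $\mathbb R^9$ with rational sites such that, for Algorithm 1 with standard parameters and $\varepsilon=0$, each of the following questions about a rational starting point is undecidable.

(i) Does the method stop?

(ii) Is the endpoint stationary?

(iii) Is the endpoint locally weakly minimal?

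(iv) Is the endpoint regular?

For this problem, no algorithm approximates the endpoint with error less than $1$. No computable function of the starting point bounds the number of iterations of the runs that stop. The same statements hold for the steepest descent and Newton methods.

*Proof.* Take the problem of the machine in Proposition 2.4(i). The map $\kappa\mapsto x^\kappa$ is computable. By Theorem 4.4, each of the four questions has the answer yes for $x^\kappa$ exactly when the machine halts from $\kappa$.

The endpoint is $z$ or $0$, and $\|z\|\ge2$. So an approximation with error less than $1$ would decide halting. A computable iteration bound would bound the halting time, which would also decide halting. The last assertion follows from Proposition 3.2. ∎

With a positive tolerance every run is finite, but its result remains hard to predict.

**Theorem 5.2** (Positive tolerance). Consider as input a two-site problem in $\mathbb R^{11}$, a starting point and a tolerance $\varepsilon>0$, all rational and written in binary. It is PSPACE-hard to decide whether Algorithm 1, with standard parameters and exact arithmetic, returns a stationary point. It is also PSPACE-hard to approximate the returned point within distance $1/2$.

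*Proof.* Take the machine and the integer $T$ from Proposition 2.4(ii), for a PSPACE-complete language. Form the problem of the machine with $\eta=1/(4MT)$. Start at $x^\kappa$ with $\kappa=0$, and put $\varepsilon=\eta/10$. This input is computable in polynomial time.

For $k\le2T$ we have
$$(1-2M^2\eta^2)^k\ge1-\frac{k}{8T^2}\ge\frac34.$$
If the machine halts, (7) shows that every step before the move to $z$ has length at least $3\eta/20>\varepsilon$. The move to $z$ has length at least $2$. So the method returns $z$.

If the machine does not halt, the steps of the exact run are nonzero and tend to zero. The method then returns a nonstationary point of norm less than $1$. Since $\|z\|\ge2$, both assertions follow. ∎

The problems of Section 4 have exact ties at the origin. We next show that under Assumption 2.2 such ties disappear for almost all offsets. This needs an argument, because the offsets change the run and therefore its limit.

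**Theorem 5.3** (Regularity for almost all offsets). Let Assumption 2.2 hold, and fix $\varphi$, the sites, $x_0$, $\beta$ and $\nu$. Consider the steepest descent method, the Newton method, or the BFGS method with a fixed common initial matrix, each with $\varepsilon=0$. For BFGS with nonquadratic $\varphi$, consider only runs along which $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.

Every such run has an endpoint $\bar x$. There is a countable union $\mathcal N$ of hyperplanes in $\mathbb R^{pm}$ such that the following statements hold for all offsets $c\notin\mathcal N$.

(i) The point $\bar x$ is regular, stationary and locally weakly minimal.

(ii) For a location problem with standard parameters, the run is finite.

(iii) If $\nabla^2\varphi$ is locally Lipschitz and $\beta<1/2$, every infinite Newton or BFGS run takes unit steps eventually and converges Q-superlinearly.

*Proof.* Steps 1 to 3 concern an infinite run with arbitrary offsets. Put $C_k=C(a^k)$ and $b_k=\nabla\varphi(x_k)+B_ku_k\in C_k$.

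**Step 1: the directions tend to zero.** Let $\varsigma(x)=\min_if^i_1(x)$. At $x_k$, this minimum is attained by a scenario in $a^k$. The Armijo rule and (2) give
$$\varsigma(x_{k+1})\le\varsigma(x_k)-\beta t_k\,u_k^\top B_ku_k.$$
Since $\varsigma$ is coercive, the iterates are bounded.

The sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded in all the cases considered. For BFGS with quadratic $\varphi$, this follows from Proposition 2.5. Hence $\{u_k\}$ is bounded.

Let $\Lambda$ bound $\|\nabla^2\varphi\|$ on the segments $[x_k,x_k+u_k]$. By (2), the Armijo test accepts every $t\le1$ with $\frac12\Lambda t\|u_k\|^2\le(1-\beta)u_k^\top B_ku_k$. So $\inf_kt_k>0$. It follows that $u_k\to0$ and $b_k-\nabla\varphi(x_k)\to0$.

**Step 2: the iterates converge.** We use a local form of the Fejér monotonicity argument for projection methods [18]. Let $\bar x$ be an accumulation point, and put
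$$\bar b=\nabla\varphi(\bar x),\qquad\psi(x)=\varphi(x)-\bar b^\top x.$$
The function $\psi$ is strongly convex and has the minimizer $\bar x$.

There are only finitely many polytopes $C(a)$. By Step 1, there is a sublevel set $U$ of $\psi$, with $\bar x$ in its interior, such that $\bar b\in C_k$ whenever $k$ is large and $x_k\in U$. For such $k$, the function $\psi$ is, up to a constant, a convex combination of the $f^i_l$ with $i\in a^k$. Therefore
$$\psi(x_{k+1})\le\psi(x_k)-\beta t_k\,u_k^\top B_ku_k.\tag{9}$$
So the iterates eventually stay in $U$, and $\psi(x_k)$ decreases to $\psi(\bar x)$. Thus $x_k\to\bar x$ and $b_k\to\bar b$.

**Step 3: the limit is determined by finite data.** Let $G_k$ be the face of $C_k$ on which $b\mapsto b^\top u_k$ is minimal. By (1), $b_k\in G_k$. Only finitely many faces exist, so there is $k_1$ such that $\bar b\in G_k$ for all $k\ge k_1$. In particular,
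$$(b-\bar b)^\top u_k\ge0\qquad(b\in C_k,\ k\ge k_1).\tag{10}$$
Let $A=\bigcap_{k\ge k_1}\operatorname{aff}G_k$. Every $u_k$ with $k\ge k_1$ is orthogonal to the subspace $A-A$. Hence
$$\nabla\varphi(\bar x)\in A,\qquad\bar x-x_{k_1}\perp A-A.\tag{11}$$
Given $A$ and $x_{k_1}$, at most one point satisfies (11). Indeed, two solutions $x'$ and $x''$ would satisfy
$$(\nabla\varphi(x')-\nabla\varphi(x''))^\top(x'-x'')=0,$$
and strong convexity gives $x'=x''$.

**Step 4: the exceptional offsets.** Once $a^k$ has been chosen, the direction, the step length and the next matrix do not involve $c$. So $x_k$ is determined by the finite word $a^0,\dots,a^{k-1}$. The affine space $A$ belongs to a finite family that depends only on the sites.

By Step 3, the endpoints of all runs, finite or infinite and for all offsets, lie in one countable set $X$. Define
$$\mathcal N=\bigcup_{x\in X}\ \bigcup_{l\in[m]}\ \bigcup_{i\ne j}\left\{c:\ c^i_l-c^j_l=(b^i_l-b^j_l)^\top x\right\}.$$
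For $c\notin\mathcal N$, the endpoint has no ties and is therefore regular.

A finite run ends at a stationary point by Lemma 3.1. In an infinite run, $a^k$ eventually equals the single element $\bar a$ of $P_{\bar x}$, and $\bar b\in C(\bar a)$ by Step 2. So $\bar x$ is stationary in both cases. Convexity gives local weak minimality, which proves (i).

In the situation of (ii), an infinite run would project twice in succession onto $C(\bar a)$. The second direction would be zero, which is a contradiction.

**Step 5: the rate.** Let $c\notin\mathcal N$, and let $k$ be large. Summing (10) over the remaining steps gives $(b-\bar b)^\top(\bar x-x_k)\ge0$ for all $b\in C(\bar a)$. If $\mu$ is a modulus of strong convexity of $\varphi$, then
$$\mu\|x_k-\bar x\|^2\le(\nabla\varphi(x_k)-\bar b)^\top(x_k-\bar x)\le(\nabla\varphi(x_k)-b)^\top(x_k-\bar x).$$
Consequently,
$$\mu\|x_k-\bar x\|\le\|\nabla\varphi(x_k)-b\|\qquad(b\in C(\bar a)).\tag{12}$$

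Taking $b=b_k$ gives $\|x_k-\bar x\|=O(\|u_k\|)$. By (9), $\psi(x_k)-\psi(\bar x)$ decreases geometrically, so $\sum_k\|x_k-\bar x\|<\infty$. Under the hypotheses of (iii), we obtain
$$(B_k-\nabla^2\varphi(\bar x))u_k=o(\|u_k\|).$$
This follows from Proposition 2.5 for BFGS, and from continuity for Newton's method.

Taylor's formula and (2) now give, for $i\in\bar a$,
$$f^i_l(x_k+u_k)-f^i_l(x_k)-\beta\nabla f^i_l(x_k)^\top u_k\le-(\tfrac12-\beta)\,u_k^\top B_ku_k+o(\|u_k\|^2).$$
So $t_k=1$ eventually. Applying (12) at $k+1$ with $b=b_k$ yields
$$\mu\|x_{k+1}-\bar x\|\le\|\nabla\varphi(x_k+u_k)-\nabla\varphi(x_k)-B_ku_k\|=o(\|u_k\|).$$
Since $\|u_k\|\le\|x_k-\bar x\|+\|x_{k+1}-\bar x\|$, the convergence is Q-superlinear. ∎

In the test problem of [1, Example 6.7], each scenario translates a fixed configuration of sites. For this model there are no exceptional offsets.

**Theorem 5.4** (Common displacement of the sites). Consider a location problem with sites $b^i_l=\ell_l+v_i$ and arbitrary offsets. From every starting point, Algorithm 1 with standard parameters and $\varepsilon=0$ stops after finitely many steps at a stationary, locally weakly minimal point.

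*Proof.* Suppose that a run is infinite. Steps 1 to 3 of the preceding proof show that $x_k\to\bar x$ and that (10) holds with $\bar b=\bar x$. Let $I_W$ be the set of scenarios whose values are weakly minimal in $F(\bar x)$. Strict dominance at $\bar x$ persists nearby, so $a^k\subseteq I_W$ for large $k$. Define
$$\Gamma_k=\max_{i\in I_W,\ l\in[m]}(b^i_l-\bar x)^\top(x_k-\bar x).$$

We claim that for large $k$ this maximum is attained by a scenario in $a^k$. Let $(i,l)$ attain it, and choose $j\in a^k$ with $f^j(x_k)\le f^i(x_k)$. There are finitely many pairs of scenarios, so for large $k$ this implies $f^j(\bar x)\le f^i(\bar x)$. Since $i\in I_W$, some component of $f^j-f^i$ vanishes at $\bar x$.

Every component of $f^j-f^i$ is affine with gradient $v_i-v_j$. Hence $(v_i-v_j)^\top(x_k-\bar x)\le0$. As $b^j_l-b^i_l=v_j-v_i$, the pair $(j,l)$ also attains the maximum. This proves the claim.

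By (10), $(b^j_l-\bar x)^\top u_k\ge0$, so $\Gamma_{k+1}\ge\Gamma_k$ for large $k$. Since $\Gamma_k\to0$, we have $\Gamma_k\le0$ for large $k$. But $x_{k+1}\in C(a^k)$, and therefore
$$\|x_{k+1}-\bar x\|^2\le\Gamma_{k+1}\le0.$$
So the iterates are eventually constant, which is impossible in an infinite run. The last iterate is stationary by Lemma 3.1, and it is locally weakly minimal by convexity. ∎

**Remark 2.** Every location problem with $m=1$ has the form in Theorem 5.4. Thus two is the smallest number of sites per scenario for which Theorem 5.1 can hold.

## 6. An Example

Consider a machine with one counter and two states. In state $1$, transition $1$ decreases a positive counter and returns to state $1$. Transition $2$ applies when the counter is zero and leads to the halting state $2$.

Take $M=2$ and $\eta=1/4$. Then
$$\mu_1=\frac{225}{289},\qquad\mu_2=\frac{49}{85},\qquad\lambda=\frac{833}{1125}.$$
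The problem of the machine has $85$ scenarios in $\mathbb R^7$. For $\kappa_1=1$, formula (6) gives the following exact iterates.

| $k$ | Slopes $(\sigma_*,\sigma_0,\sigma_1)$ | $3(\alpha_*,\alpha_0,\alpha_1)$ | Configuration |
|---|---|---|---|
| 0 | $(\frac14,\frac14,\frac14)$ | $(1,\ 1,\ \frac{833}{1125})$ | $(1;1)$ |
| 1 | $(-\frac14,-\frac12,-\frac14)$ | $(\frac{15}{17},\ \frac7{10},\ \frac{49}{75})$ | transition 1 |
| 2 | $(\frac14,\frac14,\frac14)$ | $(\frac{225}{289},\ \frac{49}{85},\ \frac{49}{85})$ | $(1;0)$ |
| 3 | $(-\frac12,-\frac14,-\frac14)$ | $(\frac{315}{578},\ \frac{147}{289},\ \frac{147}{289})$ | transition 2 |
| 4 | $(\frac12,\frac14,\frac14)$ | $(\frac{189}{578},\ \frac{2205}{4913},\ \frac{2205}{4913})$ | $(2;0)$ |

No driver is minimal at $x_4$. The method moves to $x_5=z=(-1,0,-1,0,-1,0,2)$ and stops.

For a general initial value $\kappa_1$, it approaches the origin for $2\kappa_1+2$ iterations before moving to $z$. So even on this one problem, arbitrarily short steps can be followed by a step of length at least $2$.

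## 7. Conclusion

We have studied the regularity hypothesis in the convergence theory of the steepest descent, Newton and quasi-Newton methods for set optimization. For location problems and standard parameters, we obtained the following results.

(i) With two independently placed sites per scenario, the methods simulate counter machines. Convergence to a stationary point is undecidable, and prediction under a positive tolerance is PSPACE-hard (Theorems 4.4, 5.1 and 5.2).

(ii) For each starting point and almost all offsets, the methods stop at a regular stationary point (Theorem 5.3).

(iii) If the sites move together, the methods always stop at a stationary point (Theorem 5.4).

The negative results concern these algorithms. They do not say that a weakly minimal solution is hard to find by other means.

Two questions remain open. The first is whether regularity of the limit is generic when the objectives have different Hessians. Our proof uses the exact orthogonality in (11), which is then lost. The second is the least dimension in which Theorem 5.1 holds.
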